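\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf Sharp Hessian Sampling Trade-offs for a Distributed\\ Stochastic Second-Order Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what the sampled Hessians contribute to St-SoPro, a distributed stochastic second-order method whose known guarantee does not depend on the Hessian batch sizes. We show that stability is local. An agent with $M_i$-smooth losses and $s_i$ Hessian samples needs damping of order $M_i/s_i$, up to an explicit finite-population factor. This amount is necessary on every network and sufficient in every dimension. Speed, in contrast, is collective. If the problem's condition number $\kappa$ is at least the network's condition number $\chi$, then $O(\kappa/\bar s+\sqrt{\kappa\chi})$ iterations halve the error, down to the gradient noise level, where $\bar s$ is the harmonic mean of the batch sizes. Both terms have matching lower bounds, whereas the previous guarantee is no better than $\kappa^2\chi$. We also show that drawing the gradient and Hessian batches independently yields a linear speedup in the number of agents, which a shared batch can destroy. The rates are global for quadratic losses and local for general regularized losses, including logistic regression.
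\end{abstract}

\section{Introduction}
Distributed second-order methods allow the agents of a network to exploit local curvature while exchanging only vectors. Examples include DQM \cite{dqm}, ESOM \cite{esom}, SoPro \cite{sopro}, and the frameworks in \cite{druid,upp}. Exact Hessians are expensive on large datasets. The St-SoPro algorithm of Qiu, Zhu, Ou and Lu \cite{stsopro} therefore estimates each local gradient and Hessian from two independent batches, and it performs well in experiments with only $10$ or $25$ Hessian samples per agent.

The available theory does not explain this. The analysis in \cite{stsopro}, like that of the stochastic quasi-Newton methods in \cite{zhang}, uses the curvature estimates only through bounds on their eigenvalues. It thus gives the same rate for one Hessian sample as for the exact Hessian. Its time constant is at least $4\kappa^2\chi$, where $\kappa$ and $\chi$ are the condition numbers of the problem and the network. By comparison, the first-order method EXTRA has time constant $O(\kappa+\chi)$ \cite{lilin}, and accelerated methods reach the optimal order $\sqrt{\kappa\chi}$ \cite{scaman,kovalev}.

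Gains from curvature have been proved under other oracles. Distributed ADMM attains a $\sqrt\kappa$ dependence by solving the local subproblems exactly \cite{admm}, and other Newton-type methods assume similar local Hessians \cite{daneshmand} or communicate Hessian information \cite{agafonov}. On a single machine, subsampled Newton methods can trade batch size against regularization, as is usually shown by matrix concentration with a logarithmic dependence on the dimension \cite{roosta,ye}. Those arguments rely on descent of the objective, which a primal-dual iteration lacks. We know of no result that gives the sharp dependence of a decentralized method on its Hessian batch sizes.

We therefore ask how many Hessian samples each agent needs, and whether well-equipped agents can make up for the others. Our answer has three parts.
\begin{enumerate}
\item Neighbors cannot help with \emph{stability}. We find the least damping that each agent needs, up to an absolute constant, for every batch size.
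\item They do help with \emph{speed}. For $\chi\le\kappa$, the time constant is $O(\kappa/\bar s+\sqrt{\kappa\chi})$, where $\bar s$ is the harmonic mean of the batch sizes. Thus $\bar s\ge\sqrt{\kappa/\chi}$ gives the optimal order with one neighbor exchange per iteration and no added momentum. We prove matching lower bounds.
\item The \emph{independence} of the two batches, which the proof in \cite{stsopro} does not use, makes the leading term of the steady-state error on quadratic problems inversely proportional to the number of agents. This can fail with a shared batch.
\end{enumerate}
The algorithm is unchanged, and only its parameters are chosen differently. For non-quadratic losses our rates hold near the solution, so they complement the global guarantee in \cite{stsopro}.

Our proofs adapt two known techniques. One is the exchange of a single sample, used in algorithmic stability \cite{bousquet} and random-design ridge regression \cite{mourtada}. The other is the perturbation of an energy by a cross term, used for damped waves \cite{haraux} and primal-dual dynamics \cite{quli}.

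Section~II states the problem, and Section~III recalls St-SoPro. Sections~IV and~V give the upper and lower bounds, and Section~VI concludes. The theorems are proved in the Appendix.

\textbf{Notation:} We write $\|v\|_A^2=v^TAv$ for $A\succeq0$, and $A^\dagger$ for the pseudoinverse. A scalar added to a matrix stands for that multiple of the identity. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. A consensus vector is a vector $\mathbf 1_N\otimes u$ with $u\in\mathbb R^d$.

\section{Problem Formulation}
A connected undirected network of $N\ge2$ agents solves
\begin{equation}
\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{C_i}\sum_{j=1}^{C_i}l_{ij}(x),\label{prob}
\end{equation}
where agent $i$ holds $C_i\ge2$ sample losses.

\begin{assumption}\label{a1}
Each $l_{ij}$ is convex, twice continuously differentiable and $M_i$-smooth. Problem \eqref{prob} has a solution $x^\star$, and the matrices $H_i=\nabla^2f_i(x^\star)$ satisfy $\frac1N\sum_iH_i\succeq mI$ for some $m>0$.
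\end{assumption}

This follows from \cite[Assumption 1]{stsopro}, whose restricted strong convexity parameter is $Nm$. Individual $H_i$ may be singular. We set $M=\max_iM_i$, $\kappa=M/m$, $\mu=\min_i\lambda_{\min}(H_i)\ge0$, and
\[
\sigma_i^2=\frac1{C_i}\sum_j\|\nabla l_{ij}(x^\star)-\nabla f_i(x^\star)\|^2 .
\]

\begin{assumption}\label{a2}
There is $r\in(0,\infty]$ such that, for all $i,j$ and $\|x-x^\star\|\le r$,
\[
\tfrac{35}{36}\nabla^2l_{ij}(x^\star)\preceq\nabla^2l_{ij}(x)\preceq\tfrac{37}{36}\nabla^2l_{ij}(x^\star).
\]
\end{assumption}

Quadratic losses have $r=\infty$. By continuity, some $r>0$ exists whenever the losses contain an $\ell_2$ regularizer. For the logistic loss $\frac\lambda2\|x\|^2+\phi(\xi_{ij}^Tx)$ with $\phi(t)=\ln(1+e^{-t})$, the inequality $|\phi'''|\le\phi''$ gives $r=1/(37\max_{i,j}\|\xi_{ij}\|)$, regardless of $\lambda$.

\section{Stochastic Second-order Proximal Method}
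Let $P$ be a weighted Laplacian of the network and $W=P\otimes I_d$. Let $\lambda_W$ be the smallest nonzero eigenvalue of $W$, and $\chi=\lambda_{\max}(W)/\lambda_W$. Given $\beta>0$ and a symmetric damping matrix $D=\operatorname{diag}(D_1,\ldots,D_N)$, St-SoPro \cite{stsopro} starts from any $\x^0,\q^0\in\mathbb R^{Nd}$ with $\sum_iq_i^0=0$ and iterates
\begin{align}
\x^{k+1}&=\x^k-(h^k+D)^{-1}(g^k+\beta W\x^k+\q^k),\label{xup}\\
\q^{k+1}&=\q^k+\beta W\x^{k+1}.\label{qup}
\end{align}
The $i$th block of $g^k$ averages $\nabla l_{ij}(x_i^k)$ over $b_i$ samples. The $i$th block of the block diagonal matrix $h^k$ averages $\nabla^2l_{ij}(x_i^k)$ over $s_i$ samples. Each batch is drawn uniformly without replacement, and all batches are independent.

The batch sizes enter our results through
\begin{equation}
\theta_i=\frac1{s_i}\sqrt{\frac{C_i-s_i}{C_i-1}},\qquad \tau_i=\frac{C_i-b_i}{b_i(C_i-1)}.\label{theta}
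\end{equation}
Here $\tau_i$ is the usual variance factor of a sample mean. Note that $\theta_i\le1/s_i$, that $\theta_i=0$ for exact Hessians, and that $\tau_i\le s_i\theta_i^2\le\theta_i$ if $b_i\ge s_i$.

\section{Convergence Analysis}
We take $D=\operatorname{diag}(\alpha_1,\ldots,\alpha_N)\otimes I_d$ and impose the parameter condition
\begin{equation}
\alpha_i\ge36M_i\max\{\theta_i,\tau_i\}\quad\forall i,\qquad D\succeq2\beta W.\label{cond}
\end{equation}
The second part holds for all sufficiently small $\beta$ when $D\succ0$. Denote the mean, maximum and minimum of the $\alpha_i$ by $\bar\alpha$, $\alpha_{\max}$ and $\alpha_{\min}$.

Let $L=\beta W$, $\ell=\beta\lambda_W$, $H=\operatorname{diag}(H_1,\ldots,H_N)$, $\x^\star=\mathbf 1_N\otimes x^\star$, and $q_i^\star=-\nabla f_i(x^\star)$. We measure the error by
\[
V^k=\|\x^k-\x^\star\|^2_{D+H-L}+\|\q^k-\q^\star\|^2_{L^\dagger},
\]
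which is at least $\frac12\|\x^k-\x^\star\|_D^2$. Finally, define
\[
T_0=1+\frac M\ell+\frac{\alpha_{\max}}{\mu+\ell},\quad T=\frac{\bar\alpha}m+T_0,\quad \nu=\sum_i\frac{\tau_i\sigma_i^2}{\alpha_i}.
\]
Our main result is the following.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1} and \ref{a2} and \eqref{cond} hold. Let $\Omega_k$ be the event that $\|x_i^t-x^\star\|\le r$ for all $i$ and all $t\le k$. There is an absolute constant $c\ge1$ such that, for each $k\ge0$,
\begin{align}
\E[V^k\mathbf 1_{\Omega_k}]&\le2\Big(1-\frac1{cT}\Big)^kV^0+11cT\nu,\label{rate}\\
\Pr(\Omega_k)&\ge1-\frac{4V^0+21k\nu}{\alpha_{\min}r^2}.\label{exit}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{p1}.
\end{proof}

For quadratic losses, $\Omega_k$ is the sure event and \eqref{rate} is global. With exact gradients, $\nu=0$, so \eqref{exit} is uniform in $k$ and Hessian sampling leaves no residual error.

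Only the \emph{average} damping is divided by $m$ in $T$. This leads us to the quantity
\[
\kappa_S=\frac1{Nm}\sum_iM_i\theta_i\le\frac\kappa{\bar s},\qquad \bar s=\frac{N}{\sum_i1/s_i}.
\]

\begin{corollary}\label{c1}
Let $b_i\ge s_i$ for all $i$, put $\alpha=\sqrt{mM\chi}$, and choose
\[
\beta=\frac{\alpha}{2\lambda_{\max}(W)},\qquad\alpha_i=\alpha+36M_i\theta_i .
\]
Then \eqref{cond} holds and $T\lesssim\kappa_S+\sqrt{\kappa\chi}+\chi$. If $\chi\le\kappa$ or $\mu\ge m$, then
\begin{equation}
T\lesssim\kappa_S+\sqrt{\kappa\chi}.\label{main}
\end{equation}
\end{corollary}
\begin{proof}
Condition \eqref{cond} follows from $\tau_i\le\theta_i$. Since $\ell=\alpha/(2\chi)$, we have $M/\ell=2\sqrt{\kappa\chi}$ and $\bar\alpha/m=\sqrt{\kappa\chi}+36\kappa_S$. Also, $\alpha_{\max}/(\mu+\ell)\le\min\{2\chi,\alpha/\mu\}+36M/\ell$.
\end{proof}

Thus the bound improves in proportion to the Hessian batch size until $\bar s$ reaches $\sqrt{\kappa/\chi}$. This size depends on neither $d$ nor $C_i$, so the sampled Hessians may be far from full rank. For $\chi\le\kappa$, a fraction $\sqrt{\chi/\kappa}$ of the agents may even drop to a single Hessian sample without changing the order of \eqref{main}. Under a fixed budget $\sum_is_i$, and ignoring rounding, the bound $\sum_iM_i/s_i$ on $Nm\kappa_S$ is minimized by $s_i\propto\sqrt{M_i}$.

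For comparison, the contraction factor $1-\delta_s$ in \cite[Theorem 1]{stsopro} satisfies $\delta_s\le2m_\beta/\lambda_{\max}(R)$, in the notation of that paper. The parameter condition there gives $R\succeq\beta W$, and the definition of $m_\beta$ gives $m_\beta\le\beta\lambda_W/(8\kappa^2)$. Hence $1/\delta_s\ge4\kappa^2\chi$ for all admissible parameters and batch sizes.

Next, we sharpen the noise term $T\nu$ in \eqref{rate}.

\begin{theorem}\label{t2}
Under the conditions of Theorem~\ref{t1}, if the losses are quadratic, then
\[
\limsup_{k\to\infty}\frac1k\sum_{t<k}\E V^t\lesssim\Big(\frac{\alpha_{\max}}{Nm}+T_0\Big)\nu .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{p2}.
\end{proof}

If $\alpha_i=\alpha$ and $\tau_i\sigma_i^2\le\tau\sigma^2$ for all $i$, the long-run mean squared error per agent is therefore at most of order
\begin{equation}
\frac{\tau\sigma^2}{Nm\alpha}+\frac{\tau\sigma^2T_0}{\alpha^2}.\label{floor}
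\end{equation}
As $\alpha$ grows with $\beta/\alpha$ fixed, the first term dominates, and it decreases as $1/N$.

\section{Lower Bounds}
This section shows that the damping rule and the time constant above have the right order, and that Theorem~\ref{t2} needs independent batches.

Fix any network, dimension, sample counts and batch sizes, and any $M_i\ge2m$. Let $\mathcal Q$ consist of the problems with
\[
l_{ij}(x)=\tfrac12\gamma_{ij}\|x\|^2,\qquad\gamma_{ij}\in[m,M_i].
\]
They have $\x^\star=\q^\star=0$, $r=\infty$, $\sigma_i=0$ and $\mu\ge m$. We now allow any $\beta>0$ and any symmetric block diagonal $D$ with $D+m\succ0$. These may depend on everything except the $\gamma_{ij}$.

\begin{theorem}\label{t3}
Suppose $\E\|\x^k\|^2\to0$ for every problem in $\mathcal Q$ and every initialization. Then the following hold.
\begin{enumerate}
\item[a)] Every agent satisfies $\lambda_{\min}(D_i)+m>M_i\theta_i/40$.
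\item[b)] If $\gamma_{ij}\equiv m$, $\x^0$ is a consensus vector and $\q^0=0$, then $\|\x^k\|_{D+m}\ge\frac12\|\x^0\|_{D+m}$ for all even $k\le\kappa_S/160$.
\item[c)] If $M_i\equiv M$ and $D=\alpha I$, then some problem in $\mathcal Q$ has a deterministic trajectory with
\[
\limsup_{k\to\infty}\|\x^k\|^{2/k}\ge1-\min\Big\{\frac{80}{\kappa\max_i\theta_i},\frac4{\sqrt{\kappa\chi}}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{p3}.
\end{proof}

Part a) applies even when all gradients and all other agents' Hessians are exact. Part b) shows that no choice of $D$ removes $\kappa_S$ from \eqref{main}. For equal $M_i$, equal $\theta_i=\theta$ and $b_i\ge s_i$, part c) and Corollary~\ref{c1} show that the best worst-case time constant over $\beta$ and $D=\alpha I$ is
\[
\Theta\big(\kappa\theta+\sqrt{\kappa\chi}\big)
\]
on every network. For unequal batches, part c) shows that uniform damping pays for the worst agent. One agent with $s_i=1$ then forces a time constant $\Omega(\kappa)$, which the agent-specific damping of Corollary~\ref{c1} avoids.

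Finally, suppose that each agent uses one batch for both estimates. Such coupling is known to bias preconditioned steps (see, e.g., \cite{nayak}), and the following example quantifies the cost on a network. Let $d=1$, let $C_i=\kappa\ge2$ be an integer, and set
\[
l_{i1}(x)=\tfrac M2x^2+\sigma\sqrt{\kappa-1}\,x,\quad l_{ij}(x)=\frac{-\sigma x}{\sqrt{\kappa-1}}\ \ (j\ge2).
\]
Then $f_i(x)=mx^2/2$ and $\sigma_i=\sigma$. Take $s_i=b_i=1$, $\alpha_i=\alpha=36M$ and $\beta=\alpha/(2\lambda_{\max}(W))$. With independent batches, \eqref{floor} is $O((\kappa/N+\chi)\sigma^2/\alpha^2)$.

With a shared batch, let $u^k=\frac1N\sum_i\E x_i^k$. Since the entries of $L\x^k+\q^k$ sum to zero, averaging \eqref{xup} gives
\[
u^{k+1}=u^k-\frac{M}{\kappa(M+\alpha)}\Big(u^k-\frac{\sigma\sqrt{\kappa-1}}\alpha\Big).
\]
Hence $\liminf_k\frac1N\E\|\x^k\|^2\ge(\kappa-1)\sigma^2/\alpha^2$, however large $N$ is. Sharing the batch inflates the error by a factor $\Omega(\min\{N,\kappa/\chi\})$.

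\section{Conclusion}
We have identified the role of the Hessian batches in St-SoPro. Each agent's batch size determines the damping it needs, while the network average of these dampings determines the sampling term in the convergence time. About $\sqrt{\kappa/\chi}$ samples per agent give the optimal order of communication when $\chi\le\kappa$, and independent batches give a linear speedup on quadratic problems. The constants are not optimized. The lower bounds concern St-SoPro as specified, and do not cover variants that store past Hessian samples.

\appendix
\subsection{Proof of Theorem~\ref{t1}}\label{p1}
Put $\eps=1/36$. We repeatedly use the fact that $-aH\preceq X\preceq aH$ implies $|\langle u,Xv\rangle|\le a\|u\|_H\|v\|_H$.

The first lemma concerns one agent, whose index we omit. Its part a) bounds the inversion bias of a sampled matrix, a phenomenon studied in, e.g., \cite{niu}.

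\begin{lemma}\label{l1}
Let $0\preceq A_1,\ldots,A_C\preceq MI$ have mean $H$, and let $h=h_S$ be their mean over a uniform $s$-subset $S$. Let $\theta$ be as in \eqref{theta}, and let $\alpha>0$ satisfy $M\theta\le\eps\alpha$. Then, for every $u$,
\begin{enumerate}
\item[a)] $\E(h+\alpha)^{-1}=(K+\alpha)^{-1}$ with $(1-\eps)H\preceq K\preceq H$;
\item[b)] $\E\|(h+\alpha)^{-1}(H+\alpha)u-u\|^2_{H+\alpha}\le2\eps\|u\|_H^2$;
\item[c)] $\E\|(h+\alpha)^{-1}u\|^2_{H+\alpha}\le2\|u\|^2/\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=h-H$ and $G=(H+\alpha)^{-1}$. The variance formula for sampling without replacement and $s\theta\le1$ give
\begin{equation}
\E Z^2=\frac{s\theta^2}{C}\sum_j(A_j-H)^2\preceq\theta MH\preceq\eps\alpha H.\label{var}
\end{equation}
Taking expectations in the identity
\[
(h+\alpha)^{-1}=G-GZG+GZ(h+\alpha)^{-1}ZG
\]
yields $G\preceq\E(h+\alpha)^{-1}\preceq G+\eps GHG$. In an eigenbasis of $H$, the last matrix is seen to be at most $((1-\eps)H+\alpha)^{-1}$. Inverting proves a).

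For b), put $v_S=(h_S+\alpha)^{-1}(H+\alpha)u$ and $w_S=v_S-u=-(h_S+\alpha)^{-1}Zu$. By \eqref{var},
\begin{equation}
\E\|w_S\|^2_{h_S+\alpha}\le\E\|Zu\|^2/\alpha\le\eps\|u\|_H^2.\label{emp}
\end{equation}
In particular, $(\E\|v_S\|_{h_S}^2)^{1/2}\le(1+\sqrt\eps)\|u\|_H$. It remains to replace $h_S$ by $H$ in \eqref{emp}.

Draw $i$ uniformly from $S$, and draw $j$ uniformly from $\{1,\ldots,C\}$ independently of $(S,i)$. Let $S'=S$ if $j\in S$, and $S'=(S\setminus\{i\})\cup\{j\}$ otherwise. By permutation symmetry, each of $(S,i)$ and $(S',j)$ is a uniform $s$-subset with a uniform marked element. This also holds conditionally on $j\notin S$, an event of probability $1-s/C\le s^2\theta^2$. On that event, with $h_0=h_S-A_i/s\succeq0$,
\[
v_{S'}-v_S=(h_0+\alpha)^{-1}(A_iv_S-A_jv_{S'})/s .
\]
Both $A_iv_S$ and $A_jv_{S'}$ have conditional second moment at most $M\E\|v_S\|^2_{h_S}$. Therefore
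\begin{align*}
(\E\|w_{S'}-w_S\|_{A_j}^2)^{1/2}&\le\frac{2M\theta}{\alpha}(\E\|v_S\|^2_{h_S})^{1/2}\\
&\le2\eps(1+\sqrt\eps)\|u\|_H .
\end{align*}
Now $\E\|w_S\|_{A_j}^2=\E\|w_S\|_H^2$, while $\E\|w_{S'}\|^2_{A_j}=\E\|w_S\|^2_{h_S}$. Minkowski's inequality and \eqref{emp} thus give
\[
(\E\|w_S\|^2_{H+\alpha})^{1/2}\le\big(\sqrt\eps+2\eps(1+\sqrt\eps)\big)\|u\|_H .
\]
The coefficient is $25/108<\sqrt{2\eps}$, which proves b). Applying b) to $Gu$ bounds the left side of c) by $(1+\sqrt{2\eps})^2\|u\|_G^2\le2\|u\|^2/\alpha$.
\end{proof}

We now condition on a current iterate $(\x,\q)$ with $\|x_i-x^\star\|\le r$ for all $i$. Write it as $z=(e,y)$, where $e=\x-\x^\star$ and $Ly=\q-\q^\star$. The vector $y$ is defined modulo consensus vectors, and
\[
V(z)=V_1+V_2,\quad V_1=\|e\|^2_{D+H-L},\quad V_2=\|y\|_L^2 .
\]
Let $f(\x)=\sum_if_i(x_i)$, $H'=\nabla^2f(\x)$, and $\tilde H=\int_0^1\nabla^2f(\x^\star+te)\,dt$. Both matrices lie between $(1-\eps)H$ and $(1+\eps)H$. By Lemma~\ref{l1}a), $\E(h+D)^{-1}=(K+D)^{-1}$, where
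\[
(1-2\eps)H\preceq(1-\eps)H'\preceq K\preceq H'\preceq(1+\eps)H .
\]
Since the two batches are independent, the mean primal step $\Delta$ satisfies
\begin{equation}
(K+D)\Delta=-\rho,\qquad\rho:=\tilde He+Le+Ly.\label{mean}
\end{equation}
The mean next state is $\bar z=(\bar e,\bar y)$, with $\bar e=e+\Delta$ and $\bar y=y+\bar e$. The actual next state is $z^+=\bar z+(\delta,\delta)$, where the blocks of $\delta$ are independent and have mean zero. Note that $V(\delta,\delta)=\|\delta\|^2_{D+H}$. Define the dissipation
\[
\Phi=\|\Delta\|^2_{D-L}+\|\bar e\|_L^2+\|e\|_H^2+\|\bar e\|_H^2 ,
\]
so that $\|\Delta\|_H^2\le2\Phi$.

\begin{lemma}\label{l2}
We have $V(\bar z)\le V(z)-\frac34\Phi$ and $\E\|\delta\|^2_{D+H}\le\frac14\Phi+5\nu$.
\end{lemma}
\begin{proof}
Since $e+y=\bar y-\Delta$, equation \eqref{mean} reads
\[
(D-L)\Delta+H\bar e+L\bar y=\psi:=(H-K)\Delta+(H-\tilde H)e .
\]
Its inner product with $2\bar e$ gives $V(\bar z)-V(z)=-\Phi+2\langle\bar e,\psi\rangle$. The first claim follows from
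\[
2|\langle\bar e,\psi\rangle|\le6\eps\|\bar e\|_H(\|e\|_H+\|\bar e\|_H)\le9\eps\Phi=\Phi/4 .
\]

For the second claim, let $u=-(H'+D)^{-1}\rho$. By \eqref{mean}, $(H'+D)(u-\Delta)=-(H'-K)\Delta$. Pairing this with $u-\Delta$ gives $\|u-\Delta\|_{H'}\le\eps\|\Delta\|_{H'}$. Also, by cocoercivity of $\nabla l_{ij}$, the gradient error $n=g-\nabla f(\x)$ satisfies
\[
\E\|n_i\|^2\le2\tau_i\big(M_i\|e_i\|^2_{\tilde H_i}+\sigma_i^2\big).
\]
The actual step is $-(h+D)^{-1}(\rho+n)$, and its variance is at most its mean squared distance from $u$. As $n$ has mean zero and is independent of $h$, Lemma~\ref{l1}b) and c) yield
\begin{align*}
\E\|\delta\|^2_{D+H'}&\le2\eps\|u\|_{H'}^2+2\sum_i\E\|n_i\|^2/\alpha_i\\
&\le2\eps(1+\eps)^2\|\Delta\|^2_{H'}+4\eps\|e\|^2_{\tilde H}+4\nu\\
&\le4\eps(1+\eps)\big((1+\eps)^2+1\big)\Phi+4\nu .
\end{align*}
Since $D+H\preceq(D+H')/(1-\eps)$, we obtain $\E\|\delta\|^2_{D+H}\le9\eps\Phi+5\nu$.
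\end{proof}

The dissipation $\Phi$ controls only one of $V_1$ and $V_2$ at the desired rate. The next lemma transfers that control to the other. Let $K^\star$ be the value of $K$ at $\x^\star$, and put
\[
A=D+K^\star,\quad B=\sum_iH_i,\quad\Pi v=B^{-1/2}\sum_iv_i .
\]
Testing against consensus vectors shows that
\begin{equation}
|\langle v,\varphi\rangle|\le a\|v\|_H\ \ \forall v\quad\Longrightarrow\quad\|\Pi\varphi\|\le a.\label{test}
\end{equation}

\begin{lemma}\label{l3}
There are a fixed quadratic form $J$ of the state and an absolute constant $c_0\ge1$ such that $|J|\le c_0TV$, $|J(\delta,\delta)|\le2\|\Pi A\delta\|^2$, and
\begin{equation}
\tfrac12V(z)\le J(z)-J(\bar z)+c_0T\Phi.\label{vir}
\end{equation}
For quadratic losses, \eqref{vir} holds with $T_0$ in place of $T$.
\end{lemma}
\begin{proof}
With $w=y-e$, define
\begin{align*}
\zeta(z)&=\Pi(Ae+Hw),\\
J_1(z)&=2\langle w,Ae\rangle+\|w\|^2_{H+L}-\|\zeta(z)\|^2 .
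\end{align*}
Adding $\mathbf 1_N\otimes u$ to $y$ changes both the sum of the first two terms and $\|\zeta\|^2$ by $2\langle B^{1/2}u,\zeta\rangle+\|u\|_B^2$. Hence $J_1$ is well defined, and we may take $y$ orthogonal to the consensus vectors.

We first bound $J_1$. We have $\|y\|^2\le V/\ell$ and $\|e\|^2_A\le\|e\|^2_{D+H}\le2V$. Moreover,
\[
\frac{\alpha_{\max}}\ell=\frac{\alpha_{\max}}{\mu+\ell}\Big(1+\frac\mu\ell\Big)\le T_0^2 .
\]
It follows that $\|y\|_H^2\le T_0V$, $\|w\|^2_{H+L}\lesssim T_0V$, and $\|w\|_A^2\lesssim T_0^2V$. The average damping enters through the Cauchy--Schwarz inequality:
\[
\|\Pi De\|^2\le\frac{\|\sum_i\alpha_ie_i\|^2}{Nm}\le\frac{\bar\alpha}m\|e\|_D^2 .
\]
By \eqref{test}, $\|\zeta\|\le\|\Pi De\|+\|e\|_H+\|w\|_H\lesssim\sqrt{TV}$. Together these estimates give $|J_1|\lesssim TV$.

Next, we compute the increment of $J_1$. Rewrite \eqref{mean} as
\[
A\Delta+(H+L)e+Ly=\varphi:=(K^\star-K)\Delta+(H-\tilde H)e .
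\]
For every $v$,
\[
|\langle v,\varphi\rangle|\le(2\eps\|\Delta\|_H+\eps\|e\|_H)\|v\|_H\le\sqrt\Phi\,\|v\|_H .
\]
At $\bar z$, the vector $w$ becomes $y$. Thus $\zeta(\bar z)=\zeta(z)+\Pi\varphi$, and the first two terms of $J_1$ increase by $\|e\|^2_{2A-H-L}+2\langle y,A\Delta+(H+L)e\rangle$. Consequently,
\begin{equation}
J_1(\bar z)-J_1(z)=Q-2V_2+R,\label{id}
\end{equation}
where
\begin{align*}
Q&=\|e\|^2_{2A-H-L},\\
R&=2\langle y,\varphi\rangle-2\langle\zeta(z),\Pi\varphi\rangle-\|\Pi\varphi\|^2 .
\end{align*}
From $2L\preceq D$ and $(1-\eps)H\preceq K^\star\preceq H$, we get $V_1/2\le Q\le3V_1$. The bounds above and \eqref{test} give $|R|\lesssim\sqrt{TV\Phi}+\Phi$. For quadratic losses, $\varphi=0$ and hence $R=0$.

If $\mu\ge\ell$, take $J=J_1$. Then \eqref{id} gives
\[
V\le V_1+2V_2\le J(z)-J(\bar z)+4V_1+|R|,
\]
and $V_1\le(1+\alpha_{\max}/\mu)\|e\|_H^2\le2T_0\Phi$.

If $\mu<\ell$, take $J=-2J_1$. Then \eqref{id} gives
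\[
V\le2Q+V_2\le J(z)-J(\bar z)+5V_2+2|R| .
\]
By \eqref{mean}, $L\bar y=-(D-L)\Delta-K\Delta-\tilde He$, so $\|L\bar y\|^2\lesssim(\alpha_{\max}+M)\Phi$. Since $\mu<\ell$, this implies
\[
V_2\le2\|L\bar y\|^2/\ell+2\|\bar e\|_L^2\lesssim T_0\Phi .
\]

In both cases $V\le J(z)-J(\bar z)+O(T_0)\Phi+2|R|$. Young's inequality gives $2|R|\le V/2+O(T)\Phi$, which proves \eqref{vir} and its quadratic version. Finally, $w=0$ at the state $(\delta,\delta)$, so $J_1(\delta,\delta)=-\|\Pi A\delta\|^2$.
\end{proof}

To finish, set $U=V+J/(3c_0T)$, so that $\frac23V\le U\le\frac43V$. Since $U$ is quadratic and $\E\delta=0$, Lemmas~\ref{l2} and~\ref{l3} give
\begin{align}
\E U(z^+)&=U(\bar z)+\E U(\delta,\delta)\notag\\
&\le U(z)-\tfrac34\Phi+\tfrac13\Phi-\frac{V(z)}{6c_0T}+\tfrac43\big(\tfrac14\Phi+5\nu\big)\notag\\
&\le\Big(1-\frac1{8c_0T}\Big)U(z)+7\nu.\label{step}
\end{align}
This conditional inequality holds at time $k$ on $\Omega_k$. Because $\Omega_{k+1}\subseteq\Omega_k$ and $U\ge0$, iterating it proves \eqref{rate} with $c=8c_0$.

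Let $t$ be the first time at which some agent is farther than $r$ from $x^\star$. By \eqref{step}, $\E U(z^{\min\{k,t\}})\le\frac43V^0+7k\nu$. If $t\le k$, then $U(z^t)\ge\alpha_{\min}r^2/3$. Markov's inequality now gives \eqref{exit}.

\subsection{Proof of Theorem~\ref{t2}}\label{p2}
Lemma~\ref{l2} gives $\E V^{k+1}\le\E V^k-\frac12\E\Phi^k+5\nu$. Hence the upper limits of the time averages of $\E\Phi^k$ and $\E\|\delta^k\|^2_{D+H}$ are at most $10\nu$ and $8\nu$, respectively.

The blocks of $\delta$ are conditionally independent and centered. Also, $0\preceq K_i^\star\preceq H_i\preceq B$, so $K_i^\star B^{-1}K_i^\star\preceq H_i$. Therefore
\begin{align*}
\E\|\Pi A\delta\|^2&=\sum_i\E\|B^{-1/2}(\alpha_i+K_i^\star)\delta_i\|^2\\
&\le2\Big(1+\frac{\alpha_{\max}}{Nm}\Big)\E\|\delta\|^2_{D+H}.
\end{align*}
The quadratic version of Lemma~\ref{l3} yields
\begin{align*}
\tfrac12\E V^k\le{}&\E J(z^k)-\E J(z^{k+1})\\
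&+2\E\|\Pi A\delta^k\|^2+c_0T_0\E\Phi^k .
\end{align*}
The sequence $\E J(z^k)$ is bounded by Theorem~\ref{t1}. Averaging over $k$ completes the proof.

\subsection{Proof of Theorem~\ref{t3}}\label{p3}
\emph{Part a).} Fix an agent $i$ and drop its index from $s_i,C_i,\theta_i$. Put $a=\lambda_{\min}(D_i)+m>0$ and $M'=M_i-m\ge M_i/2$. Suppose, for a contradiction, that $a\le M'\theta/20$. Then $s<C$ and $a\le M'/s$.

Give $t$ of this agent's samples curvature $M_i$, and give all other samples in the network curvature $m$. Let $\bar\gamma\ge tM'/C$ be the agent's mean curvature. Let $Z$ count the high-curvature samples in its Hessian batch, and let $\pi=\Pr(Z=0)$. We choose $t$ as follows.
\begin{itemize}
\item If $s\le C/2$, take $t=\lfloor C/(2s)\rfloor\ge C/(4s)$. Then $\frac12\le1-ts/C\le\pi\le(1-t/C)^s\le e^{-1/4}$. Thus $\pi(1-\pi)\ge\frac16$ and $\bar\gamma\ge M'/(4s)$.
\item If $s>C/2$, take $t=1$. Then $\pi=1-s/C\ge s^2\theta^2/2$, $1-\pi\ge\frac12$, and $\bar\gamma\ge M'/(2s)$.
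\end{itemize}
In both cases $\bar\gamma^2\pi(1-\pi)\ge(M'\theta)^2/96$. The variable $X=(a+M'Z/s)^{-1}$ equals $1/a$ if $Z=0$, and is at most $1/(2a)$ otherwise. Hence
\begin{equation}
\bar\gamma^2\operatorname{Var}X\ge\frac{\bar\gamma^2\pi(1-\pi)}{4a^2}\ge\frac{400}{384}=\frac{25}{24}.\label{grow}
\end{equation}

Let $u$ be a unit eigenvector for $\lambda_{\min}(D_i)$, and let $\rho^k=(H+L)\x^k+\q^k$. By \eqref{qup}, $\rho^{k+1}=(H+2L)\x^{k+1}+\q^k$. Therefore
\[
u^T\rho_i^{k+1}=Y-(\bar\gamma+2\beta P_{ii})\,X\,u^T(\rho_i^k+n_i^k),
\]
where $n_i^k$ is the gradient error and $Y$ does not involve agent $i$'s current Hessian batch. Condition on all other randomness up to this step. Since $n_i^k$ is centered given the past, \eqref{grow} gives
\[
\E(u^T\rho_i^{k+1})^2\ge\tfrac{25}{24}\E\big(u^T(\rho_i^k+n_i^k)\big)^2\ge\tfrac{25}{24}\E(u^T\rho_i^k)^2 .
\]
Starting from $\x^0=\mathbf 1_N\otimes u$ and $\q^0=0$, the sequence $\E\|\rho^k\|^2$ thus grows exponentially. But $\E\|\x^k\|^2$ is bounded by hypothesis, so \eqref{qup} gives $\E\|\rho^k\|^2=O(k^2)$, a contradiction.

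\emph{Part b).} The iteration is now deterministic. Let $y^k=\sum_{t=0}^k\x^t$ and $y^{-1}=0$. Then $\q^k=Ly^k$ and
\[
(D-L)(\x^{k+1}-\x^k)+m\x^{k+1}+Ly^{k+1}=0 .
\]
Since $\x^k\to0$, this shows that $Ly^k\to0$. Take the inner product with $\x^{k+1}+\x^k=y^{k+1}-y^{k-1}$ and sum over $k\ge0$. Using $L\x^0=0$, the sum telescopes to
\[
\sum_{k\ge0}\|\x^{k+1}+\x^k\|^2_{m+L}=\langle\x^0,(2D+m)\x^0\rangle\le2\|\x^0\|^2_{D+m}.
\]
Next, pair \eqref{xup} with $(D+m)\x^0$ and sum up to an even $k$. Grouping consecutive terms and applying the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\langle\x^0,(D+m)(\x^0-\x^k)\rangle&=m\sum_{t<k}\langle\x^0,\x^t\rangle\\
&\le\sqrt{km}\,\|\x^0\|\,\|\x^0\|_{D+m}.
\end{align*}
By part a), $\|\x^0\|^2_{D+m}\ge\frac{m\kappa_S}{40}\|\x^0\|^2$. For $k\le\kappa_S/160$, it follows that $\langle\x^0,(D+m)\x^k\rangle\ge\frac12\|\x^0\|^2_{D+m}$, which implies the claim.

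\emph{Part c).} Put $a=\alpha+m$, and take $\gamma_{ij}\equiv\gamma$. For $\gamma=m$, a consensus start with $\q^0=0$ gives $\x^k=(1-m/a)^k\x^0$. The squared rate is at least $1-2m/a$, and $2m/a\le80/(\kappa\max_i\theta_i)$ by part a).

Now let $Lv=\lambda v$ with $\lambda>0$ and $v\ne0$. The pair $\x^k=(1-t)^kv$, $\q^k=-\lambda(1-t)^{k+1}v/t$ solves \eqref{xup}--\eqref{qup} whenever
\begin{equation}
(\alpha+\gamma)t^2-(\gamma+2\lambda)t+\lambda=0.\label{char}
\end{equation}
For complex $t$, its real or imaginary part is a real trajectory with the same rate.

Take $\gamma=m$ and $\lambda=\ell\chi$. Convergence excludes a root $t\ge2$, so the left side of \eqref{char} is positive at $t=2$. This gives $\ell<4a/(3\chi)$.

Then take $\gamma=M$ and $\lambda=\ell$. The reciprocals of the roots sum to $M/\ell+2$, so one root has $|t|\le2\ell/M$. For this root,
\[
|1-t|^2\ge1-\frac{4\ell}M\ge1-\frac{16a}{3M\chi}.
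\]
The smaller of $2m/a$ and $16a/(3M\chi)$ is at most their geometric mean, which is below $4/\sqrt{\kappa\chi}$. The slower of the two trajectories therefore satisfies the claim.

\end{document}
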